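\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theo}{{\sc Theorem}}[section]
\newenvironment{rem}{\medskip\noindent{\it Remark:\/} }{\medskip}

\title[Recovering the Potential from the Free Energy]
{Recovering a Polynomial Potential from the One-Cut Free Energy
and an Exceptional Legendre Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that two confining polynomial potentials of the Hermitian matrix model differ by a translation and possibly a reflection if their infinite volume free energies agree on an interval of temperatures where both are one-cut. For formal one-cut solutions with complex polynomial potentials we find all the exceptions, which come from the Legendre polynomials. Uniqueness can fail on multi-cut intervals and for real analytic potentials.
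\end{abstract}

\maketitle

\section{Introduction}

Let $V(x)=v_px^p+\dots+v_0$ be a real polynomial of even degree $p\ge2$ with $v_p>0$. We call such a polynomial {\it confining}. At temperature $T>0$ it defines an ensemble of Hermitian $N\times N$ matrices, whose eigenvalues have the partition function
\begin{equation}\label{Z}
Z_N(T)=\int_{\R^N}\prod_{j<k}(x_j-x_k)^2\,
\exp\Big(-\frac NT\sum_{j=1}^NV(x_j)\Big)\,dx .
\end{equation}
The infinite volume free energy is
\begin{equation}\label{F}
F(T)=-T\lim_{N\to\infty}\frac{\ln Z_N(T)}{N^2}
=\min_\nu\Big\{\int V\,d\nu-T\iint\ln|x-s|\,d\nu(x)\,d\nu(s)\Big\},
\end{equation}
where $\nu$ runs over the probability measures on the line (see \cite{Joh}, \cite{ST}). The minimizer, or {\it equilibrium measure}, is unique. Its support $J(T)$ consists of finitely many segments, called cuts, and for all large $T$ there is only one cut \cite{KM}. Also, $F(0^+)=\min V$.

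We use the following results of Buyarov and Rakhmanov \cite{BR} (see also \cite{MOR}). The sets $J(T)$ increase with $T$, and their intersection is the set of global minima of $V$. The function $TF(T)$ is continuously differentiable, and outside a countable set of temperatures,
\begin{equation}\label{cap}
\frac{d^2[TF(T)]}{dT^2}=-2\ln{\rm cap}\,J(T),
\end{equation}
where cap is the logarithmic capacity.

In the one-cut case we write $J(T)=[\be-2\ga,\be+2\ga]$, so that ${\rm cap}\,J(T)=\ga$. Put
\begin{equation}\label{W}
\av{U}=\frac1{2\pi}\int_0^{2\pi}U(\be+2\ga\cos\theta)\,d\theta,
\qquad W(\be,\ga)=\av{V}.
\end{equation}
Then $\be$ and $\ga$ solve the planar string equations (see \cite{ST}, \cite{GP}),
\begin{equation}\label{str}
W_\be=\av{V'}=0,\qquad T=\frac{\ga}{2}\,W_\ga=\ga\av{V'\cos\theta}.
\end{equation}

Bleher and Eynard \cite{BE} studied $F(T)$ for a family of nonsymmetric quartic potentials in which two cuts merge at a temperature $T_c$. They found that $F$ is analytic on each side of $T_c$, and that the order of the transition and the Painlev\'e II scaling limit are the same as in the symmetric case. Other transitions in $T$ are analyzed in \cite{AMM}, \cite{MOR}. These works start from the potential and derive properties of the free energy. We go in the opposite direction and ask two questions.
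\begin{enumerate}
\item Does the function $F(T)$, or one of its analytic pieces, determine $V$? In particular, does it remember the asymmetry of $V$?
\item What happens for the other solutions of (\ref{str}), such as the planar perturbation series \cite{BIPZ} around a local minimum?
\end{enumerate}
The substitution $x\to\pm x+c$ does not change $F$, so $V$ can be recovered only up to it. By (\ref{cap}), the free energy records the length of the cut at each temperature. The difficulty is to recover the position of the cut. We obtain the following answers.

{\it Uniqueness.} Let $V$ and $\wt V$ be confining polynomials, of any degrees. We prove that $\wt V(x)=V(\pm x+c)$ in each of three situations:
\begin{itemize}
\item[(a)] $F=\wt F$ for all sufficiently large $T$ (Theorem \ref{high});
\item[(b)] $F=\wt F$ on an open interval on which both equilibrium measures have one cut (Theorem \ref{main});
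\item[(c)] $F=\wt F$ for all sufficiently small $T$, and $V$ has a unique global minimum, which is nondegenerate (Theorem \ref{low}).
\end{itemize}
Thus the high temperature piece of $F$ determines all the other pieces and all the phase transitions.

We know of no earlier result of this kind for $N=\infty$. The closest ones concern $N=1$, where $Z_1(T)$ is a Laplace transform of the width of the potential well, and the question is Abel's problem on isoperiodic potentials. For rational potentials it was treated by Chalykh and Veselov \cite{CV} in the isochronous case, and by Asorey, Cari\~nena, Marmo and Perelomov \cite{ACMP} in general. In the semiclassical inverse spectral problem, the position of the well is recovered from a subleading term in $\hbar$, see \cite{CdV}, \cite{GW}. Here only the leading term in $N$ is available.

{\it Formal solutions. The Legendre family.} For complex polynomials of any degree $p\ge 2$, we classify the pairs of solutions of (\ref{str}) which give the same function $T(\ga)$ (Theorem \ref{class}). Apart from translations and reflections, there is exactly one family of examples. In it $V'$ is a rescaled Legendre polynomial $P_{p-1}$, or its monomial limit. After suitable rescalings, all the critical points of $\int P_{p-1}\,dx$ have the same planar free energy. The simplest instance is that
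\begin{equation}\label{ex}
\tfrac12\,x^2(1-x)^2\qquad\text{and}\qquad\tfrac12\,x^2-\tfrac52\,x^4
\end{equation}
have the same planar perturbation series at $x=0$. Statement (b) holds because no two distinct members of the family describe equilibrium measures.

{\it Method.} We continue the solution of (\ref{str}) to complex $\ga$. Its branches at infinity are labelled by the zeros of $P_{p-1}$. We show that the growth of $T(\ga)$ identifies the label, and then recover $\be^2$ by Liouville's theorem. This proves (a) by classical means. For (b), (c) and the classification we also use the Galois group of the Legendre polynomials, recently determined by Nguyen-Dang \cite{ND}, and the absence of common nonzero roots, proved by Deng \cite{D1}. The Appendix gives a second proof of (b) and (c), independent of these two preprints, when two specified coefficients of $V$ do not vanish.

{\it Counterexamples.} The hypotheses in (b) cannot be dropped. On a multi-cut interval, a continuum of polynomials can share one free energy, and they can share it with a one-cut polynomial. There is also a nonsymmetric, strictly convex, real analytic potential whose free energy is Gaussian at every temperature (Theorem \ref{counter}).

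\section{One-Cut Solutions at Infinity}

Unless it is called confining, $V$ is from now on a complex polynomial of degree $p\ge2$. We put $n=p-1$.

{\it Branches.} A {\it branch} $(V,\be)$ is a holomorphic function $\be(\ga)$ on a disc in $\C\setminus\{0\}$ such that $W_\be(\be(\ga),\ga)=0$. Its temperature is
\begin{equation}\label{T}
T(\ga)=\frac\ga2\,W_\ga(\be(\ga),\ga)=\frac\ga2\,\frac{d}{d\ga}W(\be(\ga),\ga).
\end{equation}
Two branches $(V,\be)$ and $(\wt V,\wt\be)$ on the same disc are {\it equivalent} if $T(\ga)\equiv\wt T(\ga)$. In view of (\ref{cap}), this says that their free energies agree up to constants of integration. They are {\it congruent} if
\[
\wt V(\pm x+c)=V(x)+{\rm const},\qquad \wt\be=\pm\be+c ,
\]
for some $c\in\C$ and one choice of the sign. Congruent branches are equivalent. Every branch is congruent to one for which $V$ is {\it centered}, that is, $v_{p-1}=v_0=0$. A congruence between centered polynomials has $c=0$. For centered $V$ we set
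\begin{equation}\label{sig}
\sigma=-\frac{2(2p-3)}{p(p-1)}\,\frac{v_{p-2}}{v_p}\,.
\end{equation}

{\it Expansion at infinity.} Let $V$ be centered and $p\ge 3$. We have $\av{x^k}=\ga^kA_k(\be/\ga)$, where $A_k$ is a monic polynomial of degree $k$ and $A_k'=kA_{k-1}$. By Laplace's integral for the Legendre polynomials (for the classical formulas see \cite{Sze}),
\begin{equation}\label{A}
A_k(u)=\varrho^kP_k(u/\varrho),\qquad \varrho^2=u^2-4 .
\end{equation}
The three-term recurrence becomes
\begin{equation}\label{rec}
(k+1)A_{k+1}=(2k+1)uA_k-k(u^2-4)A_{k-1}.
\end{equation}
By (\ref{A}), $A_n$ has the $n$ simple zeros
\begin{equation}\label{zeros}
u_\xi=\frac{2i\xi}{\la}\,,\qquad\text{where}\quad P_n(\xi)=0,\quad\la=\sqrt{1-\xi^2}>0 ,
\end{equation}
and $u_\xi^2-4=-4/\la^2$. With $u=\be/\ga$,
\begin{equation}\label{Wexp}
W=\ga^p\left[v_pA_p(u)+v_{p-2}A_{p-2}(u)\ga^{-2}+O(\ga^{-3})\right],
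\end{equation}
and the bracket is a polynomial in $u$ and $1/\ga$. By the implicit function theorem, for large $|\ga|$ the equation $W_\be=0$ has one root for each $\xi$. This root is holomorphic in $1/\ga$ and has the form
\[
u=u_\xi+d\,\ga^{-2}+O(\ga^{-3}),\qquad
d=-\frac{(p-2)\,v_{p-2}A_{p-3}(u_\xi)}{p(p-1)\,v_pA_{p-2}(u_\xi)}\,.
\]
We call $\xi$ the {\it label} of the root. At $u=u_\xi$, relation (\ref{rec}) with $k=p-2$ and $k=p-1$ gives
\begin{equation}\label{ratios}
(p-2)A_{p-3}=\frac{(2p-3)\,u_\xi}{u_\xi^2-4}\,A_{p-2},\qquad
A_{p-2}=\frac{p\la^2}{4(p-1)}\,A_p .
\end{equation}
The first formula shows that $2u_\xi d=\sigma\xi^2$. Hence
\begin{equation}\label{beta}
\be^2=\xi^2\Big(\sigma-\frac{4\ga^2}{\la^2}\Big)+O(\ga^{-1}).
\end{equation}
Since $A_p'(u_\xi)=0$, we may replace $u$ by $u_\xi$ in (\ref{Wexp}). Now use (\ref{T}), the second formula in (\ref{ratios}), and the identity $pP_p(\xi)=-\la^2P_n'(\xi)$. The result is
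\begin{equation}\label{Texp}
T=-\frac{v_p}{2}\Big(\frac{2i\ga}{\la}\Big)^p\la^2P_n'(\xi)
\left[1-\frac{p(p-2)}{8(2p-3)}\,\frac{\sigma\la^2}{\ga^2}+O(\ga^{-3})\right].
\end{equation}
Formulas (\ref{beta}) and (\ref{Texp}) also hold for $p=2$, where $\xi=\sigma=\be=0$ and $T=2v_2\ga^2$.

{\it Separation of the labels.} The squared modulus of the leading coefficient in (\ref{Texp}) is $4^n|v_p|^2B(\xi)$, where
\begin{equation}\label{B}
B(\xi)=(1-\xi^2)^{1-n}P_n'(\xi)^2>0 .
\end{equation}
Consider Sonin's function $S(x)=n(n+1)P_n^2+(1-x^2)P_n'^2$. It is even, and Legendre's equation gives $S'=2xP_n'^2$. At the zeros of $P_n$ we have $B=(1-\xi^2)^{-n}S(\xi)$. Therefore,
\begin{equation}\label{mono}
B(\xi)\ \text{is a strictly increasing function of}\ |\xi|\ \text{on the zeros of}\ P_n .
\end{equation}

{\it Ends.} As a polynomial in $\be$, $W_\be$ has the constant leading coefficient $pv_p$. Its roots are therefore bounded on bounded sets of $\ga$. They are distinct for large $\ga$, hence for all $\ga$ outside a finite set. So two given branches of centered polynomials can be continued simultaneously along any path which avoids a certain finite set. An {\it end} of the pair is the result of such a continuation to a neighborhood of infinity. Each end has a pair of labels $(\xi,\wt\xi)$. We need the following form of Liouville's theorem:
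\begin{equation}\label{Liou}
\text{if a polynomial in $\ga,\be,\wt\be$ tends to $0$ at every end, it vanishes on the pair.}
\end{equation}
Indeed, its value on the pair is an algebraic function of $\ga$. The elementary symmetric functions of its determinations are single-valued off a finite set and locally bounded, so they are entire. They tend to $0$ at infinity, so they vanish.

{\it Comparison of equivalent branches.} Let $(V,\be)$ and $(\wt V,\wt\be)$ be equivalent, with $V$ and $\wt V$ centered. The identity $T=\wt T$ persists under continuation. By (\ref{Texp}), $p=\wt p$, and at every end,
\begin{equation}\label{match}
|v_p|^2B(\xi)=|\wt v_p|^2B(\wt\xi),\qquad
\sigma(1-\xi^2)=\wt\sigma(1-\wt\xi^{\,2}).
\end{equation}
Suppose that $|\xi|=|\wt\xi|$ at one end. Then $|v_p|=|\wt v_p|$ and $\sigma=\wt\sigma$. By (\ref{mono}) and (\ref{match}), it follows that $|\xi|=|\wt\xi|$ at {\it every} end. Formula (\ref{beta}) now shows that $\be^2-\wt\be^2\to0$ at every end, and (\ref{Liou}) gives $\wt\be=\pm\be$. After reflecting $\wt V$ if necessary, we have $\wt\be=\be$.

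Put $U=V-\wt V$. Equations (\ref{str}) are linear in the potential, so $\av{U'}=\av{U'\cos\theta}=0$ along $\be(\ga)$. The first equality excludes $\deg U=1$. If $\deg U\ge2$, then $(U,\be)$ is a branch with zero temperature, which contradicts (\ref{Texp}). Thus $U$ is constant, and the two branches are congruent.

Finally, take finitely many equivalent branches, no two of them congruent, and continue them along one path to infinity. By what we have just shown, their labels have distinct absolute values. The zeros of $P_n$ have $\lfloor p/2\rfloor$ distinct absolute values. We have proved the following.

\begin{theo}\label{rigid}
Equivalent branches belong to polynomials of the same degree $p$. They are congruent if and only if $|v_p|=|\wt v_p|$, and if and only if, after centering, $|\xi|=|\wt\xi|$ at some end. Each equivalence class contains at most $\lfloor p/2\rfloor$ congruence classes.
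\end{theo}

{\it High temperature.} Let $V$ and $\wt V$ be confining, with $F=\wt F$ for all large $T$. Centering them does not change the lengths of the cuts. For large $T$ both are one-cut, and $\ga\to\infty$ as $T\to\infty$, because the temperatures of all branches are bounded on bounded sets of $\ga$. The center $\be$ of the cut is real, whereas $u_\xi$ is nonreal for $\xi\ne0$. Hence for large $T$ each equilibrium measure lies on the root with label $0$. By (\ref{cap}), the temperatures of these two roots agree at uncountably many $\ga$, and so they agree identically. Theorem \ref{rigid} gives $\wt V(x)=V(\pm x+c)+c_0$ for the original polynomials, with $c$ real. Then $\wt F=F+c_0$, so $c_0=0$. This gives our first uniqueness result.

\begin{theo}\label{high}
If two confining polynomials have the same free energy for all sufficiently large $T$, then $\wt V(x)=V(\pm x+c)$ for some $c\in\R$.
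\end{theo}

\section{The Legendre Family and Uniqueness on an Interval}

\subsection{The Family}

For $\ka\in\C$ put $\Pi_j(x)=\ka^jP_j(x/\ka)$. This is a polynomial in $x$ and $\ka^2$. It has degree exactly $j$ in $x$, also for $\ka=0$. Let $-1<\xi<1$ and $\la=\sqrt{1-\xi^2}$, and let $y(\ga)$ be holomorphic on a disc, with
\begin{equation}\label{conic}
y^2=\ka^2-4\ga^2 .\qquad\text{Set}\quad \be_\xi=\frac{\xi y}{\la}\,.
\end{equation}
The addition theorem for the Legendre polynomials reads
\begin{multline*}
P_j\big(\xi\eta+\la\sqrt{1-\eta^2}\cos\theta\big)\\
=P_j(\xi)P_j(\eta)+\frac{2\la\sqrt{1-\eta^2}}{j(j+1)}\,P_j'(\xi)P_j'(\eta)\cos\theta+\dots,
\end{multline*}
where $j\ge1$ and the dots denote higher harmonics in $\theta$. Take $y=\ka\eta$ and $2\ga=\ka\sqrt{1-\eta^2}$. For $\be=\be_\xi$ we obtain
\begin{equation}\label{add}
\av{\Pi_j(\la x)}=P_j(\xi)\Pi_j(y),\qquad
\av{\Pi_j(\la x)\cos\theta}=\frac{2\la\ga}{j(j+1)}\,P_j'(\xi)\Pi_j'(y).
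\end{equation}
These are polynomial identities in $y$ and $\ga$, so they hold for all complex values, including $\ka=0$. The first one is the classical product formula behind spheroidal harmonics, and it is also true for $j=0$.

Now let $\xi$ be a zero of $P_n$, let $g\in\C\setminus\{0\}$, and define a centered polynomial $V_\xi$ by
\begin{equation}\label{Vxi}
V_\xi'(x)=\frac{g\,\Pi_n(\la x)}{\la P_n'(\xi)}\,,\qquad V_\xi(0)=0 .
\end{equation}
By (\ref{add}), $(V_\xi,\be_\xi)$ is a branch, and its temperature is
\begin{equation}\label{TL}
T(\ga)=\frac{2g}{n(n+1)}\,\ga^2\,\Pi_n'(y).
\end{equation}
The right side {\it does not depend on $\xi$}. Every continuation of $\be_\xi$ to infinity has the label $\pm\xi$. Hence the zeros $\xi\ge0$ give $\lfloor p/2\rfloor$ equivalent branches, no two of which are congruent. In particular, the bound in Theorem \ref{rigid} is attained in every degree.

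$\bullet$ Example. Let $\ka>0$, $g=\ka^{1-n}$, and $y(0)=\ka$. As $\ga\to0$ the cut shrinks to the point $\xi\ka/\la$, which is a local minimum of $V_\xi$ with $V_\xi''=1$. For $n=3$ and $\ka^2=1/6$, the zeros $\xi=-\sqrt{3/5}$ and $\xi=0$ give the two polynomials (\ref{ex}), after moving this minimum to the origin. For both, $T=\ga^2-30\ga^4$.

\subsection{Classification}

We use two arithmetic results. Let $m=\lfloor n/2\rfloor\ge1$, and let $\xi_1<\dots<\xi_m$ be the positive zeros of $P_n$.
\begin{itemize}
\item[(G)] (Nguyen-Dang \cite{ND}; conjectured in \cite{CH}.) The Galois group of $P_n$ over $\Q$, acting on the nonzero roots, is $C_2\wr S_m$. In particular, it induces every permutation of $\xi_1^2,\dots,\xi_m^2$.
\item[(S)] (Deng \cite{D1}; conjectured by Stieltjes.) Legendre polynomials of distinct degrees have no common nonzero root.
\end{itemize}
Statement (S) also follows from the irreducibility theorem of \cite{D2}, or from (G).

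{\it Multiplicative independence.} Put $B_j=B(\xi_j)$, and for odd $n$ put also $B_0=B(0)$. We claim that for integers $e_j$,
\begin{equation}\label{indep}
\prod_jB_j^{e_j}=1\quad\text{and}\quad\sum_je_j=0
\qquad\text{imply that all}\ e_j=0 .
\end{equation}
By (\ref{B}), $B(\xi)$ is a rational function of $\xi^2$ with rational coefficients. Let $1\le i<j\le m$. By (G), some automorphism exchanges $B_i$ and $B_j$ and fixes the other $B_k$. Apply it to the relation, and divide the original relation by the result. This gives $(B_i/B_j)^{e_i-e_j}=1$. By (\ref{mono}), $B_i/B_j$ is positive and different from $1$, so $e_i=e_j$. Thus $e_1=\dots=e_m=e$. For even $n$ we get $me=0$. For odd $n$ we get $\prod_{j\ge1}(B_j/B_0)^e=1$, and every ratio $B_j/B_0$ exceeds $1$. In both cases $e=0$, which proves (\ref{indep}).

{\it Reduction to a conic.} Let $(V,\be)$ and $(\wt V,\wt\be)$ be equivalent and not congruent, with $V$ and $\wt V$ centered. By Theorem \ref{rigid}, $|\xi|\ne|\wt\xi|$ at every end. In particular, $n\ge3$. Take two ends, with labels $(\xi,\wt\xi)$ and $(\xi',\wt\xi')$. The first equation in (\ref{match}) gives
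\[
B(\xi)B(\wt\xi')=B(\xi')B(\wt\xi).
\]
By (\ref{indep}), $|\xi|$ equals $|\xi'|$ or $|\wt\xi|$, and the second possibility is excluded. So $|\xi|$ is the same at all ends, and so is $|\wt\xi|$.

At least one of these two numbers is nonzero, and we may assume that $\xi\ne0$. By (\ref{beta}) and (\ref{Liou}),
\begin{equation}\label{exact}
\la^2\be^2=\xi^2(\ka^2-4\ga^2),\qquad\text{where}\quad\ka^2=\sigma\la^2 .
\end{equation}
Thus $y=\la\be/\xi$ satisfies (\ref{conic}), and $\be=\be_\xi$.

{\it Identification of the potentials.} Expand
\begin{equation}\label{expand}
V'(x)=\sum_{j=0}^n\alpha_j\Pi_j(\la x).
\end{equation}
By (\ref{add}), the equation $\av{V'}=0$ becomes $\sum_j\alpha_jP_j(\xi)\Pi_j(y)=0$. Since $y$ is not constant,
\begin{equation}\label{alpha}
\alpha_jP_j(\xi)=0,\qquad 0\le j\le n .
\end{equation}
By (S), only $\alpha_n$ is nonzero. Hence $(V,\be)=(V_\xi,\be_\xi)$ for some $g\ne0$.

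Now form $(V_{\wt\xi},\be_{\wt\xi})$ with the same $g$, $\ka$ and $y$. By (\ref{TL}) it is equivalent to $(\wt V,\wt\be)$. At every end the labels of both have the absolute value $|\wt\xi|$. By Theorem \ref{rigid} the two branches are congruent. We arrive at the classification.

\begin{theo}\label{class}
Two branches of complex polynomials of degrees at least $2$ are equivalent if and only if either they are congruent, or they are congruent to $(V_\xi,\be_\xi)$ and $(V_{\wt\xi},\be_{\wt\xi})$, respectively. Here $\xi$ and $\wt\xi$ are zeros of one Legendre polynomial $P_n$, $|\xi|\ne|\wt\xi|$, and the same $g$, $\ka$ and $y$ are used for both in (\ref{conic}) and (\ref{Vxi}).
\end{theo}

\subsection{Equilibrium Measures}\label{eq}

Let $V$ and $\wt V$ be confining. Suppose that on an open interval of temperatures both are one-cut and $F=\wt F$. As before, we center both polynomials.

By (\ref{cap}), the two cuts have the same $\ga$ for uncountably many $T$. A given $\ga$ corresponds to at most $n$ temperatures by (\ref{str}), so uncountably many values of $\ga$ occur. Remove from $\C$ the origin and the finitely many points where $W_\be$ or $\wt W_\be$ has a multiple root, and cover the rest by countably many discs contained in it. Each disc carries finitely many pairs of branches. Hence one pair $(V,\be)$, $(\wt V,\wt\be)$ describes the two equilibrium measures, at equal temperatures, for uncountably many $\ga$. By the identity theorem these two branches are equivalent.

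Suppose that they are not congruent. By Theorem \ref{class}, one of them, say the first, is congruent to $(V_\xi,\be_\xi)$ with $\xi\ne0$. Since $n$ is odd, $V_\xi$ is even, and hence so is $V$. The equilibrium measure is unique, so it is symmetric, and the center of its cut is $0$. Thus $\be\equiv0$. But $\be=\pm\xi y/\la\not\equiv0$. This contradiction shows that the branches are congruent. The additive constant vanishes as in Theorem \ref{high}, and we obtain the main result.

\begin{theo}\label{main}
Let $V$ and $\wt V$ be confining polynomials. If $F=\wt F$ on an open interval of temperatures on which both equilibrium measures have one cut, then $\wt V(x)=V(\pm x+c)$ for some $c\in\R$.
\end{theo}

\begin{rem}
Finitely many derivatives at one temperature suffice. Let both degrees be at most $p$, and put $D=p(p-1)^2$. Suppose that at $T_0$ both measures are one-cut and regular in the sense of \cite{KM}. Then near $T_0$ the end-points are analytic in $T$ and $d\ga/dT>0$, see \cite{KM}, \cite{BE}. If the derivatives of $F$ and $\wt F$ of orders $0,\dots,D+2$ agree at $T_0$, then by (\ref{cap}) the function $T(\ga)-\wt T(\ga)$ has a zero of order greater than $D$. This function has at most $(p-1)^2$ determinations, each locally bounded and $O(\ga^p)$ at infinity. Their product is a polynomial of degree at most $D$, so it vanishes. Hence $T(\ga)\equiv\wt T(\ga)$, and the conclusion of Theorem \ref{main} holds.
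\end{rem}

{\it Low temperature.} Let $V$ have a unique global minimum $x_0$, with $V''(x_0)>0$. For small $T$ the support lies in an interval on which $V$ is convex, so it is a single cut \cite{ST}. Also $V\ge\min V+c(x-x_0)^2$ for some $c>0$, and comparison with the Gaussian model gives
\begin{equation}\label{lower}
F(T)\ge\min V+\tfrac12\,T\ln(1/T)-O(T),\qquad T\to0 .
\end{equation}
Let $\wt V$ be confining, with $\wt F=F$ for small $T$. Then $\min\wt V=\min V$. If $\wt V$ has two global minima, test (\ref{F}) with the uniform measure on two segments of length $T^{1/2}$ centered at them. If it has a degenerate global minimum, use one segment of length $T^{1/4}$. In both cases,
\[
\wt F(T)\le\min V+\tfrac14\,T\ln(1/T)+O(T),
\]
which contradicts (\ref{lower}). So $\wt V$ also has a unique, nondegenerate global minimum, and it is one-cut for small $T$. Theorem \ref{main} now yields the following.

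\begin{theo}\label{low}
Let $V$ and $\wt V$ be confining polynomials, and let $V$ have a unique global minimum, which is nondegenerate. If $F=\wt F$ for all sufficiently small $T$, then $\wt V(x)=V(\pm x+c)$ for some $c\in\R$.
\end{theo}

\section{Two Counterexamples}

{\it Several cuts.} We use the classical device of a polynomial mapping, cf. \cite{GVA}. Let $\Delta$ be a monic polynomial of degree $q\ge2$ with simple real zeros, and let $V=\Delta^2$. The equilibrium measure $\nu_0$ of the potential $w^2$ at temperature $T/q$ is supported by $[-r,r]$, where $r^2=2T/q$. Assume that $r$ is smaller than the moduli of all critical values of $\Delta$.

Let $\nu$ be the pullback of $\nu_0$ which gives the weight $1/q$ to each of the $q$ preimages of a point. It has $q$ cuts, and
\[
\int\ln|x-s|\,d\nu(s)=\frac1q\int\ln|\Delta(x)-w|\,d\nu_0(w).
\]
Hence the Euler--Lagrange conditions for $\nu_0$ imply those for $\nu$, and $\nu$ is the equilibrium measure of $V$. Its free energy is that of $w^2$ at temperature $T/q$, namely
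\begin{equation}\label{Fq}
F(T)=\frac Tq\Big(\frac34-\frac12\ln\frac{T}{2q}\Big).
\end{equation}
This does not depend on $\Delta$. The one-cut potential $2x^{2q}/\binom{2q}{q}$ has $T=2q\ga^{2q}$ by (\ref{str}). By (\ref{cap}) and $F(0^+)=0$, its free energy is (\ref{Fq}) as well.

For instance, the symmetric member of the family in \cite{BE} is $x^4/4-x^2$, with $T_c=1$. Below $T_c$ its free energy equals that of $x^4/12-1$, which has no phase transition. Above $T_c$, by Theorem \ref{main}, its free energy determines it among one-cut confining polynomials.

{\it An analytic potential.} Let $0<|\epsilon|<2/\pi$ and
\begin{equation}\label{atan}
V'(x)=x+\epsilon\,(1+x\arctan x).
\end{equation}
Then
\[
V''(x)=1+\epsilon\Big(\arctan x+\frac{x}{1+x^2}\Big)>1-\frac{\pi|\epsilon|}2>0 .
\]
So the equilibrium measure has one cut, and (\ref{cap}), (\ref{str}) apply \cite{BR}, \cite{ST}. The solution of (\ref{str}) with real $\be$ and $\ga>0$ is unique, because it is a critical point of the strictly convex function $W-2T\ln\ga$. Let $x_0$ be the minimum of $V$. For $0<r<1$ put
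\[
\be=x_0\,\frac{1+r^2}{1-r^2}\,,\qquad
\ga=\frac{r\sqrt{1+x_0^2}}{1-r^2}\,,\qquad
\zeta=\frac{r(x_0+i)}{\sqrt{1+x_0^2}}\,.
\]
For $x=\be+2\ga\cos\theta$ we have
\[
x-i=\frac{x_0-i}{1-r^2}\,(1+\zeta e^{i\theta})(1+\zeta e^{-i\theta}).
\]
The imaginary part of the logarithm of this identity is
\[
\arctan x=\arctan x_0+\frac{2r}{\sqrt{1+x_0^2}}\cos\theta
-\frac{2x_0r^2}{1+x_0^2}\cos2\theta+\dots
\]
Only the displayed harmonics contribute to (\ref{str}), and they give
\[
\av{V'}=\frac{1+r^2}{1-r^2}\,V'(x_0)=0,\qquad
\ga\av{V'\cos\theta}=V''(x_0)\,\ga^2 .
\]
Thus $T=V''(x_0)\ga^2$ for all $\ga>0$, exactly as for the quadratic Taylor polynomial of $V$ at $x_0$. By (\ref{cap}) and $F(0^+)=V(x_0)$, the two free energies coincide. We collect the two examples.

\begin{theo}\label{counter}
(i) For every monic $\Delta$ of degree $q\ge2$ with simple real zeros, the potentials $\Delta^2$ and $2x^{2q}/\binom{2q}{q}$ have the same free energy for all sufficiently small $T$. (ii) The real analytic potential (\ref{atan}) has the same free energy, for all $T>0$, as its quadratic Taylor polynomial at its minimum.
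\end{theo}

\section{Conclusion}

We have studied how much of the potential is encoded in the dependence of the infinite volume free energy on the temperature.
\begin{itemize}
\item The free energy on any one-cut interval determines a confining polynomial up to translation and reflection, among the confining polynomials which are one-cut on that interval. The free energy at all large $T$ determines it among all confining polynomials.
\item For formal one-cut solutions with polynomial potentials, the only exceptions are the Legendre potentials (\ref{Vxi}). In degree $p$ they form classes of $\lfloor p/2\rfloor$ noncongruent solutions with one free energy.
\item Uniqueness can fail on multi-cut intervals and for real analytic potentials.
\end{itemize}
We have not classified the coincidences between multi-cut free energies, and we have not treated the partition function at a fixed finite $N\ge2$.

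\section{Appendix. A Proof without Arithmetic for Generic Potentials}

The following statement can replace Theorem \ref{class} in Section \ref{eq}. It proves Theorems \ref{main} and \ref{low} without (G) and (S), provided that $V$ satisfies its hypothesis after centering.

{\bf Proposition.} {\it Let $V$ be centered, $p\ge4$, and $v_{p-2}v_{p-3}\ne0$. Then every branch equivalent to a branch of $V$ is congruent to it.}

{\it Proof.} Let $Q_n$ be the Legendre function of the second kind. For $-1<x<1$ and $s=1-x^2$, put $M(s)=Q_n(x)^2+\frac{\pi^2}4P_n(x)^2$. At a zero $\xi$ of $P_n$ the Wronskian identity gives $s^2P_n'(\xi)^2Q_n(\xi)^2=1$. Therefore,
\begin{equation}\label{BM}
B(\xi)=\frac{1}{s^pM(s)}\,,\qquad s=1-\xi^2 .
\end{equation}

We first show that $\varphi(t)=\ln M(e^t)$ is strictly concave for $t\le0$. Durand's formula \cite{Dur} states that
\[
M(s)=\int_1^\infty Q_n\big(x^2+(1-x^2)z\big)\frac{dz}{\sqrt{z^2-1}}\,.
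\]
Put $z=1+2w$, and insert the classical integral
\[
Q_n(1+2h)=\frac12\int_0^1\frac{u^n(1-u)^n}{(u+h)^{n+1}}\,du,\qquad h>0 .
\]
We get
\[
M(e^t)=\frac12\int_0^\infty\!\!\int_0^1
\frac{u^{n+1}(1-u)^n}{(u+e^tw)^{n+1}}\sqrt{\frac{w}{1+w}}\;\frac{du}u\,\frac{dw}w\,.
\]
The integrand is jointly log-concave in $(t,\ln u,\ln w)$. By Pr\'ekopa's theorem \cite{Pre}, marginals of log-concave functions are log-concave, so $\varphi$ is concave. It is real analytic for $t<0$, and it is not affine, since $M(e^t)\sim t^2/4$ as $t\to-\infty$. Hence it is strictly concave.

Now let $(\wt V,\wt\be)$ be equivalent to $(V,\be)$ and not congruent to it, with $\wt V$ centered. Then $|\xi|\ne|\wt\xi|$ at every end. Since $\sigma\ne0$, the second equation in (\ref{match}) gives $1-\wt\xi^{\,2}=e^\delta(1-\xi^2)$, with a real $\delta\ne0$ which does not depend on the end. By (\ref{BM}) and the first equation in (\ref{match}), the number $\varphi(t+\delta)-\varphi(t)$, where $t=\ln(1-\xi^2)$, does not depend on the end either. This number is strictly monotone in $t$. So $|\xi|$ and $|\wt\xi|$ are the same at all ends.

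It follows that (\ref{exact}) holds for both branches, with the same $\ka^2=\sigma\la^2=\wt\sigma\wt\la^2$. Choose $y$ on a smaller disc, and choose the signs of $\xi$ and $\wt\xi$ so that $\be=\be_\xi$ and $\wt\be=\be_{\wt\xi}$. Expand $V'$ and $\wt V'$ as in (\ref{expand}), using $\la$ and $\wt\la$ respectively. Then (\ref{alpha}) holds for both. By the second formula in (\ref{add}), the equality $T=\wt T$ gives
\begin{equation}\label{last}
\la\,\alpha_jP_j'(\xi)=\wt\la\,\wt\alpha_jP_j'(\wt\xi),\qquad1\le j\le n .
\end{equation}
Since $v_{p-1}=0$ and $v_{p-3}\ne0$, we have $\alpha_{n-1}=0$ and $\alpha_{n-3}\ne0$. By (\ref{alpha}), $P_{n-3}(\xi)=0$. In particular $n\ge4$. This zero is simple, so (\ref{last}) gives $\wt\alpha_{n-3}\ne0$, and then $P_{n-3}(\wt\xi)=0$.

At a common zero $x$ of $P_n$ and $P_{n-3}$, the three-term recurrence gives
\[
(2n-1)xP_{n-1}=(n-1)P_{n-2},\qquad(n-1)P_{n-1}=(2n-3)xP_{n-2},
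\]
and $P_{n-1}(x)\ne0$. Hence $(2n-1)(2n-3)x^2=(n-1)^2$. Therefore $|\xi|=|\wt\xi|$, a contradiction. \qed

\end{document}
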